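\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sn}{\mathsf{S}}
\newcommand{\Dn}{\mathsf{D}}
\newcommand{\Cs}{\mathsf{C}_s}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Secrecy Capacity Theorem for 1-2-1 Atomic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a noiseless 1-2-1 atomic network with unit-capacity edges, any $K$ of which may be eavesdropped. Such a network consists of $H_v$ bundles of source-destination paths, and the paths of each bundle meet at a single relay. Milanian, Jeong and Cardone determined its secrecy capacity when the source and the destination have $M\geq H_v$ beams. We give a short, self-contained proof of their theorem. Each bundle uses its paths in round-robin order, and the eavesdropper listens to the busiest edges. Both bounds then follow from the same count of packets. For beam schedules fixed in advance, the argument also yields the secrecy capacity for $M<H_v$, a case that they left open.
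\end{abstract}

\section{Introduction}
A millimeter wave link is usable only while its two endpoints point their beams at each other. The \emph{1-2-1 network} model of Ezzeldin et al.~\cite{ezzeldin} expresses this as a limit on the number of edges that a node can use at once. Agarwal et al.~\cite{agarwal} introduced the problem of communicating securely over such a network when an adversary eavesdrops $K$ unknown edges, and they bounded the secrecy capacity from above and below.

Milanian, Jeong and Cardone~\cite{milanian} considered \emph{atomic} networks, which consist of $H_v$ bundles of lossless unit-capacity paths. Their main theorem gives the secrecy capacity when the source and the destination have $M\geq H_v$ beams. Their proof, the only one that we know of, has three parts. First, a greedy algorithm arranges the paths into groups over several rounds, and the number of rounds is optimized for the given $K$. Second, an upper bound is derived from a subset entropy inequality~\cite[Lemma~1]{agarwal}. Third, the groups are counted and a computation shows that the two bounds agree.

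In this work we give a simpler proof. The scheme of~\cite{milanian} sends at most one packet on each path, so the small bundles run out of paths before the large ones. This is what creates the rounds. We instead let every bundle \emph{keep cycling through its paths}. The rate of this schedule is the capacity formula itself, so the algorithm, the optimization and the matching computation all disappear. In the converse, we replace the entropy inequality by the fact that the smallest numbers in a list have at most the average value on average. The price is a longer block, whose length is a common multiple of the bundle sizes.

The proof has two further consequences: (1) one schedule is optimal for all values of $K$; and (2) for schedules fixed in advance, the same count gives the secrecy capacity for every $M$. The case $M<H_v$ was left open in~\cite{milanian}, and we are not aware of an earlier solution.

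The tools that we use are known. Our code is the ramp version of Shamir's secret sharing scheme~\cite{shamir,mceliece,blakley}. Keys that are generated at the source and decoded at the destination are standard in secure network coding~\cite{cai,cui}. The closest arguments to ours are in~\cite{agarwal}, for $M=1$: Theorem~2(a) there shares time equally among edge-disjoint paths, and Theorem~4 there solves diamond networks by subtracting the $K$ largest edge loads from the total load. A related achievable rate appears in~\cite[Theorem~2]{dogan}. For $M<H_v$ we also use McNaughton's wrap-around rule~\cite{mcnaughton}. Our contribution is the choice of schedules and cuts that makes this kind of counting exact on atomic networks.

\noindent{\bf Paper organization.} Section~\ref{sec:model} describes the model and the earlier results. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:proofs} proves them. The whole proof of the capacity formula of~\cite{milanian} is in Sections~\ref{sec:lemma} and~\ref{sec:thm1}. The appendices compare our statements with those of~\cite{milanian} and are not used in the proofs.

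\noindent{\bf Notation.} We write $[m]=\{1,\ldots,m\}$ and $[x]^+=\max\{x,0\}$. For an index set $\mathcal{S}$, the tuple of all $X_j$ with $j\in\mathcal{S}$ is $X_{\mathcal{S}}$. A packet is an element of a finite field $\mathbb{F}_q$, and entropies are in base $q$.

\section{System Model and Known Results}
\label{sec:model}
A source $\Sn$ is connected to a destination $\Dn$ by a directed acyclic graph $G=(\mathcal{V},\mathcal{E})$. In each network use, every \emph{active} edge carries one packet without loss. The 1-2-1 constraint allows an intermediate node at most one active incoming edge and one active outgoing edge at a time. It allows each of $\Sn$ and $\Dn$ at most $M\geq1$ active edges. Thus, as in~\cite{agarwal,milanian}, up to $M$ vertex-disjoint paths can each deliver one packet in a network use.

\begin{definition}\label{def:atomic}
The network is \emph{atomic} if $G$ is the union of subgraphs $G_1,\ldots,G_{H_v}$ such that:
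\begin{itemize}
\item distinct subgraphs have only $\Sn$ and $\Dn$ in common;
\item $G_i$ is the union of $h_i\geq1$ edge-disjoint paths from $\Sn$ to $\Dn$, which all visit an intermediate node $v_i$, called the \emph{atom}, and no two of which meet at another intermediate node.\footnote{We make explicit that $G_i$ has no further edges. This is how atomic networks are drawn in~\cite{milanian}, where the converse takes exactly $h_i$ edges to enter $v_i$. See Appendix~\ref{app:def}.}
\end{itemize}
\end{definition}

We order the subgraphs so that $h_1\geq\cdots\geq h_{H_v}$, and we write $\mathbf{h}=[h_1,\ldots,h_{H_v}]$ and $H_e=\sum_i h_i$. From now on, a \emph{path} is one of the $H_e$ paths in Definition~\ref{def:atomic}. Every edge lies on exactly one path.

A scheme over $n$ network uses has a \emph{schedule}, fixed in advance, which specifies the active edges in each use. (Remark~\ref{rem:entropy} shows that Theorem~\ref{thm:main} does not depend on this convention.) The \emph{load} $n_e$ of an edge $e$ is the number of uses in which it is active. If $T_e$ is the sequence of packets sent on $e$, then $H(T_e)\leq n_e$. Nodes may code arbitrarily and may use independent private randomness. The source holds a message $W$, and the rate is $R=H(W)/n$. The destination must recover $W$ with zero error, and secrecy requires
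\begin{equation}\label{eq:sec}
I(W;T_{\Z})\leq\varepsilon\quad\text{for all }\Z\subseteq\mathcal{E}\text{ with }|\Z|\leq K.
\end{equation}
The secrecy capacity $\Cs$ is the supremum of the rates that can be achieved for every $\varepsilon>0$.

Let $\widehat{M}=\min\{M,H_v\}$. The general bounds of~\cite{agarwal} are
\begin{equation}\label{eq:known}
\widehat{M}\Big[1-\frac{K}{H_v}\Big]^+\leq\Cs\leq\min\{M,H_e\}\Big[1-\frac{K}{H_e}\Big]^+ .
\end{equation}
For atomic networks, Theorems~1 and~2 of~\cite{milanian} give another lower bound and another upper bound. Theorem~3 of~\cite{milanian} shows that these coincide when $M\geq H_v$.

\section{Main Results}
\label{sec:main}
We begin with a standard coding fact, which reduces achievability to counting packets.

\begin{lemma}\label{lem:code}
Suppose that a schedule satisfying the 1-2-1 constraint routes $N$ packets from $\Sn$ to $\Dn$ in $n$ network uses. Suppose also that every set of at most $K$ edges carries at most $L$ of these packets, where $L\leq N$. Then the rate $(N-L)/n$ is achievable with $\varepsilon=0$.
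\end{lemma}
\begin{IEEEproof}
See Section~\ref{sec:lemma}.
\end{IEEEproof}

List the paths of $G_{H_v}$ first, then those of $G_{H_v-1}$, and so on. Let $K_i$ be the number of paths of $G_i$ among the first $\min\{K,H_e\}$ paths of this list. Equivalently,
\begin{equation}\label{eq:Ki}
K_i=\min\Big\{h_i,\;K-\sum_{j=i+1}^{H_v}K_j\Big\},\quad i\in[H_v].
\end{equation}
We can now state the capacity theorem of~\cite{milanian}.

\begin{theorem}\label{thm:main}
A 1-2-1 atomic network with $M\geq H_v$ and $K$ eavesdropped edges has secrecy capacity
\begin{equation}\label{eq:main}
\Cs=\sum_{i=1}^{H_v}\Big(1-\frac{K_i}{h_i}\Big).
\end{equation}
The right-hand side is an upper bound on $\Cs$ for every $M$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:thm1}.
\end{IEEEproof}

Our proof bypasses the particular lower bound of~\cite[Theorem~1]{milanian}. For completeness, Appendix~\ref{app:lb} recovers that bound and its tightness.

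\begin{example}
Let $\mathbf{h}=[3,2,2]$ and $M=3$. In $n=6$ network uses, round robin delivers $18$ packets: two on each path of $G_1$, and three on each of the other four paths. One edge carries at most $3$ packets, and five edges carry at most $14$. This gives the rate $15/6=5/2$ for $K=1$ and the rate $4/6=2/3$ for $K=5$. In~\cite{milanian}, these two rates are reached with different schedules. Here only the number of keys changes.
\end{example}

When $M<H_v$, the subgraphs cannot all be used at once. The formula remains valid if we weight each subgraph by a suitable fraction of time $x_i$.

\begin{theorem}\label{thm:all}
Consider a 1-2-1 atomic network with any $M\geq1$, with $K$ eavesdropped edges, and with schedules fixed in advance. Let $x_i=\min\{1,\lambda h_i\}$, where $\lambda>0$ is the smallest number for which $\sum_i x_i=\widehat{M}$. Then
\begin{equation}\label{eq:all}
\Cs=\sum_{i=1}^{H_v}x_i\Big(1-\frac{K_i}{h_i}\Big),
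\end{equation}
and this rate is achieved by a schedule that does not depend on $K$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:thm2}.
\end{IEEEproof}

\begin{example}
We evaluate~\eqref{eq:all} on Examples~2 and~3 of~\cite{milanian}. For $\mathbf{h}=[2,1,1,1]$, $M=3$ and $K=1$, we get $\lambda=2/3$ and $\Cs=7/3$. This lies strictly between the bounds $9/4$ and $12/5$ in~\eqref{eq:known}. For $\mathbf{h}=[4,3,2]$, $M=2$ and $K=5$, we get $\lambda=2/9$ and $\Cs=8/9$.
\end{example}

\section{Proof of Main Results}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:code}}
\label{sec:lemma}
We may assume that $q\geq N$, since repeating the schedule $m$ times lets us work over $\mathbb{F}_{q^m}$ at the same rate.

\noindent{\bf Encoding and decoding.} The source forms a polynomial $f$ of degree less than $N$. Its $L$ lowest coefficients are independent uniform keys, and its other $N-L$ coefficients are a uniform message $W$. The packets are the values of $f$ at $N$ distinct points, so $\Dn$ recovers $f$ by interpolation.

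\noindent{\bf Security.} Once $W$ is fixed, any $L$ packets determine the $L$ keys, again by interpolation. The map from the keys to these packets is therefore a bijection of $\mathbb{F}_q^L$. Hence any $L$ packets are uniform whatever the value of $W$, and~\eqref{eq:sec} holds with $\varepsilon=0$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:thm1}

\noindent{\bf Achievability.} Let $n$ be a common multiple of $h_1,\ldots,h_{H_v}$. In each of $n$ network uses, send one packet through every $G_i$, taking its $h_i$ paths in cyclic order. The $H_v\leq M$ paths used together are vertex-disjoint, so the 1-2-1 constraint holds. In total, $N=nH_v$ packets are delivered.

Each path of $G_i$ carries $n/h_i$ packets, so the list that defines the $K_i$ has the busiest paths first. Since $K$ edges lie on at most $K$ paths, they carry at most $L=\sum_i K_i\,n/h_i$ packets. Lemma~\ref{lem:code} gives the rate $(N-L)/n=\sum_i(1-K_i/h_i)$.

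\smallskip
\noindent{\bf Converse.} Take any $M$ and any scheme, and let $\A$ be the set of edges that enter the atoms. Every $\Z\subseteq\A$ with $|\Z|\leq K$ satisfies
\begin{align}
nR\stackrel{\mathrm{(a)}}{=}I(W;T_{\A})
&\stackrel{\mathrm{(b)}}{\leq}I(W;T_{\Z})+H(T_{\A\setminus\Z}\mid T_{\Z})\nonumber\\
&\stackrel{\mathrm{(c)}}{\leq}\varepsilon+\sum_{e\in\A\setminus\Z}n_e .\label{eq:cut}
\end{align}
Here, (a) holds because the nodes downstream of $\A$ recover $W$ from $T_{\A}$ and randomness independent of $(W,T_{\A})$; (b) follows from the chain rule; and (c) uses~\eqref{eq:sec} and $H(T_e)\leq n_e$.

Let $\Z$ consist of the $K_i$ busiest edges entering $v_i$, for each $i$. An atom receives at most one packet per network use, so the loads of its $h_i$ incoming edges sum to at most $n$. The $h_i-K_i$ smallest of these loads therefore sum to at most $n(1-K_i/h_i)$. By~\eqref{eq:cut}, $R\leq\varepsilon/n+\sum_i(1-K_i/h_i)$. Letting $\varepsilon\to0$ proves the theorem. \hfill\IEEEQED

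\begin{remark}\label{rem:entropy}
In~\cite{milanian}, the 1-2-1 constraint enters the converse as the statement that the packets entering $v_i$ have joint entropy at most $n$. This statement suffices for our argument too, with no fixed schedule. Order the variables $T_e$ entering $v_i$ as $Y_1,\ldots,Y_{h_i}$, choosing each $Y_j$ in turn to maximize $d_j=H(Y_j\mid Y_{[j-1]})$. Then $d_{j+1}\leq H(Y_{j+1}\mid Y_{[j-1]})\leq d_j$ and $\sum_j d_j\leq n$. Put the first $K_i$ edges in $\Z$. Atom $v_i$ then contributes at most $\sum_{j>K_i}d_j\leq n(1-K_i/h_i)$ to $H(T_{\A\setminus\Z}\mid T_{\Z})$, as before. This also reproves~\cite[Lemma~1]{agarwal}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:all}}
\label{sec:thm2}
On $[0,1]$, the function $\lambda\mapsto\sum_i\min\{1,\lambda h_i\}$ goes continuously from $0$ to $H_v$, and it is piecewise linear with integer coefficients. Hence $\lambda$ exists and is rational.

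\smallskip
\noindent{\bf Achievability.} Choose $n$ so that all the numbers
\[
\ell_i=nx_i/h_i=n\min\{1/h_i,\lambda\}
\]
are integers. Number $N=n\widehat{M}$ packets consecutively. Assign the first $nx_1$ of them to $G_1$, the next $nx_2$ to $G_2$, and so on, with $\ell_i$ packets on each path of $G_i$. Send packet $j$ in network use $j\bmod n$, following the wrap-around rule~\cite{mcnaughton}.

Each network use then has $\widehat{M}\leq M$ packets. They belong to different subgraphs because $nx_i\leq n$, so the 1-2-1 constraint holds. Since $\ell_1\leq\cdots\leq\ell_{H_v}$, the list that defines the $K_i$ again has the busiest paths first. Lemma~\ref{lem:code} with $L=\sum_iK_i\ell_i$ gives the rate~\eqref{eq:all}. The schedule does not involve $K$.

\smallskip
\noindent{\bf Converse.} Take any scheme and put $y_e=n_e/n$. On each path, choose an edge of least load between $\Sn$ and the atom. Let $\A$ now be the set of chosen edges, and let $\A_i$ be its part in $G_i$. The nodes downstream of $\A$ include $\Dn$, are reached only through $\A$, and send nothing upstream. So~\eqref{eq:cut} holds for this $\A$ as well.

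A chosen edge is no busier than the edge on which its path enters the atom, or the edge on which it leaves $\Sn$. The 1-2-1 constraint thus gives
\begin{equation}\label{eq:budget}
\sum_{e\in\A_i}y_e\leq1\ \text{ for all }i,\qquad\sum_{e\in\A}y_e\leq\widehat{M}.
\end{equation}
Let $\Z$ consist of the $\min\{K,H_e\}$ busiest edges of $\A$. Let $t$ be the largest $y_e$ on $\A\setminus\Z$, with $t=0$ if this set is empty. By~\eqref{eq:cut},
\begin{align*}
R-\frac{\varepsilon}{n}\leq\sum_{e\in\A\setminus\Z}y_e
&\stackrel{\mathrm{(a)}}{=}\sum_{e\in\A}\min\{y_e,t\}-Kt\\
&\stackrel{\mathrm{(b)}}{\leq}\sum_{i=1}^{H_v}\min\{x_i,h_it\}-Kt\\
&\stackrel{\mathrm{(c)}}{\leq}\sum_{i=1}^{H_v}x_i\Big(1-\frac{K_i}{h_i}\Big).
\end{align*}
Step (a), a standard truncation, holds because $y_e\geq t$ on $\Z$ and $y_e\leq t$ on $\A\setminus\Z$.

For (b), if $t\leq\lambda$, then $\min\{x_i,h_it\}=\min\{1,h_it\}$, and we use $|\A_i|=h_i$ and the first bound in~\eqref{eq:budget}. If $t>\lambda$, then $\sum_i\min\{x_i,h_it\}=\sum_ix_i=\widehat{M}$, and we use the second bound.

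For (c), a minimum is at most a weighted average, so $\min\{x_i,h_it\}\leq(1-K_i/h_i)x_i+K_it$, and $\sum_iK_i\leq K$. Letting $\varepsilon\to0$ proves the theorem. \hfill\IEEEQED

\appendices

\section{The Lower Bound of Milanian, Jeong and Cardone}
\label{app:lb}
The scheme of~\cite{milanian} has a parameter $c\in\{0,\ldots,\widehat{M}-1\}$. In each round $\eta=0,\ldots,c$, it forms groups of $\widehat{M}-\eta$ unused vertex-disjoint paths until no further group can be formed. If this produces $n$ groups with $N$ paths in total, then~\cite[Theorem~1]{milanian} states that $\Cs\geq R(c)=[N-K]^+/n$. This follows from Lemma~\ref{lem:code} with $L=\min\{K,N\}$, by activating one group per network use.

Now let $M\geq H_v$. If $K>H_e$, then $R(c)$ and~\eqref{eq:main} both vanish, so assume that $\sum_iK_i=K$. Choose $j$ such that $K_i=0$ for $i<j$ and $K_i=h_i$ for $i>j$. Every group takes one path from each subgraph that still has unused paths, and round $H_v-j$ ends when $G_j$ has none left. For $c=H_v-j$, we thus have $n=h_j$ and $N=\sum_i\min\{h_i,h_j\}$. Therefore
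\[
R(c)=\sum_{i=1}^{H_v}\frac{\min\{h_i,h_j\}-K_i}{h_j}.
\]
The $i$th term is $1$ for $i<j$, is $1-K_j/h_j$ for $i=j$, and is $0$ for $i>j$. So $R(c)$ agrees with~\eqref{eq:main} term by term.

\section{On the Definition of an Atomic Network}
\label{app:def}
The proof of Theorem~\ref{thm:main} uses the same structure as the proof in~\cite{milanian}: the $H_e$ paths exist, the atoms separate $\Sn$ from $\Dn$, and exactly $h_i$ edges enter $v_i$. Some such condition is necessary, because~\eqref{eq:main} can fail if $G_i$ is allowed arbitrary further edges. The following example uses key cancellation, as in~\cite{cui}.

Take the edges $\Sn\to a$ and $\Sn\to b$. For each residue $r$ modulo $3$, add $a\to c_r$, $b\to c_r$ and $c_r\to v\to d_r\to\Dn$. The maximum number of edge-disjoint routes from $\Sn$ to $\Dn$ is two, and any two such routes share only the intermediate node $v$. For $M=2$ and $K=1$, formula~\eqref{eq:main} would give $1/2$.

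Encode each pair of message packets into three packets as in Section~\ref{sec:lemma}, with one fresh key, and call the resulting stream $Y_1,Y_2,\ldots$ In network use $j$, the source sends a fresh uniform packet $U_j$ to $a$ and sends $Y_j+U_j$ to $b$. Let $r=j\bmod3$. Node $a$ forwards its packet to $c_r$ in use $j$, and $b$ does so in use $j+1$. Then $c_r$ subtracts and sends $Y_j$ to $\Dn$ through $v$ and $d_r$. The 1-2-1 constraint holds. Each edge carries only the $U_j$, or only masked packets, or one packet from each triple. The scheme is therefore secure, and its rate tends to $2/3$.

\end{document}
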